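# Testing Discriminant Set Inclusion for High-Dimensional Functional Data: Minimax Rates and the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier for many functional predictors should select a set $S$ of processes that includes the discriminant set of the optimal rule. We ask how well this inclusion can be tested, and what unknown correlation among the selected processes costs. The processes are Gaussian with known marginal eigenbases. Their correlation operator is unknown, with spectrum in a given interval, and the standardized optimal direction has norm at most of order $s^{-a}$ beyond the first $s$ scores. We find the minimax separation up to logarithmic factors when $|S|$, the number of omitted relevant processes, the signal bound and the logarithm of the number of processes are polylogarithmic in the sample size $n$. It is $n^{-2a/(4a+1)}$ if $a\ge1/4$ or $S$ is empty. Otherwise it is $n^{-4a/(4a+3)}$ if the processes in $S$ are mutually uncorrelated, and $n^{-a}\exp[-\{a(1-4a)\tau\log n\}^{1/2}]$ as soon as two of them may be correlated. The constant $\tau$ is an explicit function of the spectral bounds and of the Lovász number of the complement of the graph of permitted correlations.

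**Keywords:** Discriminant set; Functional classification; Information percolation; Minimax testing; Wishart distribution.

## 1 Introduction

In functional linear discriminant analysis the optimal rule depends on infinitely many basis coefficients, and their accumulated effect can make classification nearly perfect (Delaigle and Hall, 2012). Xue, Yang and Yao (2024) extended this theory to a large number of correlated processes. They observed that truncation can change which processes the optimal rule uses. Their selection guarantee is therefore an inclusion: the selected set contains the discriminant set $T^*$ of the untruncated rule. They attribute the difficulty to correlation between processes, since the scores of a single process can be taken uncorrelated.

This raises two questions. Given a set $S$, how well can the inclusion $T^*\subseteq S$ be tested? And how many correlated processes does it take to make the test harder? In fixed dimension this is Rao's (1948) test for additional information, which inverts the sample covariance matrix of the variables in $S$. For functional data the weakest detectable signals may lie beyond the first $n$ scores, where that matrix is singular.

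Selection by penalization has been analyzed by Kolar and Liu (2015) for discriminant analysis and by Guo, Li and Hsing (2023) for functional regression. Lundborg, Shah and Peters (2022) showed that conditional independence of Gaussian functional data cannot be tested without further restrictions. Closest to our problem is work on functionals of an inverse covariance matrix that cannot itself be estimated. Kong and Valiant (2018) used polynomial approximation to estimate explained variance to a fixed accuracy. Lu (2026) found the minimax rate for a linear functional when the dimension is a constant multiple of $n$. Both treat a single finite dimension without block structure. Expansions across several resolutions go back to Robins et al. (2008), and a factor $\exp\{-C(\log n)^{1/2}\}$ appears in the lower bound of Aronow and Lopatto (2026) for variance estimation under rough designs.

We answer both questions, up to logarithmic factors, in the Gaussian model of Section 2 with polylogarithmic size parameters. For rough directions, sets of zero, one and two possibly correlated processes give three different powers of $n$. Beyond two the power stays fixed, and the correlation pattern acts through a stretched-exponential factor whose constant we identify. With enough relevant processes, a rate of the same form marks the limit of inclusion consistency for any selector that discards most processes.

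The test uses the accelerated iteration of Polyak (1964) with a growing truncation level, as in cascadic multigrid (Bornemann and Deuflhard, 1996). The lower bound hides a chain of correlations in increasingly high frequencies and applies information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Since each process has uncorrelated scores, the chain necessarily lowers the variance in some directions, and so is not directly a signal-plus-noise model. We remove this obstacle by an exact decomposition of the Wishart distribution.

Section 2 describes the problem and the test, and Section 3 states the results. They are proved in Section 4, using lemmas collected in Section 5.

## 2 Testing problem and proposed method

### 2.1 Model and hypotheses

We observe $n\ge3$ independent subjects from each of two classes. Each subject carries $p$ fully observed processes. Let $\xi_{jk}$ be the $k$th score of process $j$ on its own eigenbasis, which is assumed known. In class $l$ the scores are $N(\mu_l,\Sigma)$, with unknown variances $\omega_{jk}>0$. Put
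$$\Lambda=\operatorname{diag}(\omega_{jk}),\quad \Gamma=\Lambda^{-1/2}\Sigma\Lambda^{-1/2},\quad \nu=\Lambda^{-1/2}(\mu_2-\mu_1),\quad b=\Gamma^{-1}\nu .$$
Then $b=\Lambda^{1/2}\beta^*$ is the standardized optimal direction, $T^*=\{j:b_j\ne0\}$ is the discriminant set, and $\Delta^2=\langle b,\Gamma b\rangle$ is the squared Mahalanobis distance. Norms are $\ell^2$ or operator norms.

Let $S$ be a set of $q<p$ processes, fixed in advance or selected on independent data. Let $G$ be a known graph on $S$ whose edges are the pairs that may be correlated. With no such knowledge, $G$ is complete. For constants $0<c_1<1<c_2$ and $a>0$, and for $R\ge1$ and $r\ge1$, we impose the following conditions.

**(A1)** $c_1I\preceq\Gamma\preceq c_2I$.

**(A2)** $\Gamma_{jj}=I$ for all $j$, and $\Gamma_{jj'}=0$ for distinct nonadjacent $j,j'\in S$.

**(A3)** $\sum_j\sum_{k>s}b_{jk}^2\le R^2(s+1)^{-2a}$ for all integers $s\ge0$, and $|T^*\setminus S|\le r$.

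Condition (A1) is the eigenvalue condition of Xue et al. (2024). Small values of $a$ border on perfect classification. For example, a Brownian motion with mean difference $t^{a+1/2}$ has exponent $a$ when $0<a<1/2$, and is perfectly classifiable at $a=0$.

Write $\Delta_S^2=\langle\nu_S,\Gamma_{SS}^{-1}\nu_S\rangle$. The difference $\Delta^2-\Delta_S^2$ is the minimum of $\langle b-v,\Gamma(b-v)\rangle$ over $v$ supported on $S$. Hence
$$c_1\|b_{S^c}\|^2\le\Delta^2-\Delta_S^2\le c_2\|b_{S^c}\|^2. \tag{1}$$
Within (A1)–(A3) we test
$$H_0:\ T^*\subseteq S\qquad\text{against}\qquad H_1(\delta):\ \Delta^2-\Delta_S^2\ge\delta^2 .$$

Suppose that $G$ has an edge. Call a nonzero symmetric $q\times q$ matrix *admissible* if it vanishes on the diagonal and on nonadjacent pairs, and define
$$\vartheta=\max_{A\text{ admissible}}\left\{1+\frac{\lambda_{\max}(A)}{|\lambda_{\min}(A)|}\right\}\ \ge2 . \tag{2}$$
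This is the Lovász number of the complement of $G$ (Lovász, 1979, Theorem 6). It equals $2$ for bipartite graphs, $\sqrt5$ for the pentagon and $q$ for the complete graph. Set
$$\gamma_1=\max\{c_1,\,1-(\vartheta-1)(c_2-1)\},\qquad \gamma_2=\min\{c_2,\,1+(\vartheta-1)(1-c_1)\},$$
$$\tau_G=\log\frac{\sqrt{\gamma_2}+\sqrt{\gamma_1}}{\sqrt{\gamma_2}-\sqrt{\gamma_1}} .$$
The separation rate is
$$\psi_G(x)=\begin{cases}x^{-2a/(4a+1)},& a\ge1/4\text{ or }q=0,\\ x^{-4a/(4a+3)},& a<1/4,\ q\ge1,\ G\text{ has no edge},\\ x^{-a}\exp[-\{a(1-4a)\tau_G\log x\}^{1/2}],& a<1/4,\ G\text{ has an edge}.\end{cases} \tag{3}$$

### 2.2 Proposed test

Given a level $\alpha\in(0,1)$ and a large constant $C_0$, put
$$N=\frac{n}{C_0(q+1)\log(pn/\alpha)(\log n)^2},\qquad L=\lceil8\log(2p/\alpha)\rceil .$$
For truncation levels $s_0\le s_1\le\cdots$, write $\Pi_t=\prod_{0\le u<t}\max(1,s_u/N)$.

If $G$ has an edge, let $\tilde\gamma_1=\gamma_1-c_1/(2\log n)$, $\tilde\gamma_2=\gamma_2+c_1/(2\log n)$ and
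$$\rho=\frac{\sqrt{\tilde\gamma_2}-\sqrt{\tilde\gamma_1}}{\sqrt{\tilde\gamma_2}+\sqrt{\tilde\gamma_1}},\qquad \eta=\frac4{(\sqrt{\tilde\gamma_1}+\sqrt{\tilde\gamma_2})^2},\qquad s_t=\lfloor\rho^{-t/a}\rfloor . \tag{4}$$
Let $H$ be the largest integer $t\ge0$ with $s_t^{1/2}\Pi_t\le N\rho^{2t}$, and put $\phi=\rho^H$.

If $G$ has no edge, take $\rho=0$, $\eta=1$, $H=\min(q,1)$, $\phi=\psi_G(N)$ and $s_0=s_1=\lfloor\phi^{-1/a}\rfloor$.

The test uses the first $s_H$ scores of each process. Pair the subjects across classes and take differences, which are independent $N(\mu_2-\mu_1,2\Sigma)$. Estimate $\omega_{jk}$ by half the sample variance $\hat\omega_{jk}$ computed from the first $\lfloor n/2\rfloor$ differences, that is, $\hat\omega_{jk}=\tfrac12\widehat{\operatorname{var}}_{jk}$. Divide the remaining differences coordinatewise by $\hat\omega_{jk}^{1/2}$. Split them into $2L$ runs of $H+1$ batches, each batch of the largest possible common size $m+1$.

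Within a run, let $\hat\nu_t$ be the sample mean of batch $t$ divided by $R$, and let $\hat\Gamma_t$ be half its sample covariance matrix. Let $P_t$ project on the first $s_t$ scores of the processes in $S$. Starting from $\hat b_{-1}=\hat b_0=0$, compute
$$\hat b_{t+1}=\hat b_t+\rho^2(\hat b_t-\hat b_{t-1})+\eta P_t(\hat\nu_t-\hat\Gamma_t\hat b_t),\qquad 0\le t<H, \tag{5}$$
and the residual $\hat g=\hat\nu_H-\hat\Gamma_H\hat b_H$.

Pair the runs, and let $U_j$ be the median of the $L$ inner products $\langle\hat g_j,\hat g_j'\rangle$ for process $j$. We reject $H_0$ if
$$\max_{j\le p}U_j>C_1(\log n)^4\phi^2 .$$

## 3 Theoretical properties

The first result bounds both errors of the test.

**Theorem 1.** *There are constants $C_0,C_1,C_2$, depending only on $(a,c_1,c_2)$, such that under (A1)–(A3) the following hold whenever $N\ge C_2$.*

*(i) Under $H_0$, the test rejects with probability at most $\alpha$.*

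*(ii) Under $H_1(\delta)$ with $\delta\ge C_2R(q+r)^{1/2}(\log n)^2\psi_G(N)$, it rejects with probability at least $1-\alpha$.*

The second result is the corresponding lower bound, for every graph.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$, depending only on $(a,c_1,c_2,\varepsilon)$, with the following property. If $n\ge n_0$ and $\delta\le c\,\psi_G\{(q+1)n\}$, then every test satisfies*
$$\sup_{H_0}P(\text{reject})+\sup_{H_1(\delta)}P(\text{accept})\ge1-\varepsilon ,$$
*where the suprema are over models satisfying (A1)–(A3). This remains true if $\Lambda$ is known and, when $q\ge1$, if both hypotheses are restricted to $\Delta\ge R/2$.*

Consequently, when $q$, $r$, $R$ and $\log p$ are bounded by powers of $\log n$, the minimax separation is $\psi_G(n)$ up to a power of $\log n$. This allows the near-perfect regime $\Delta\to\infty$.

For $a<1/4$, a fixed change in $\tau_G$ changes (3) by more than any power of $\log n$, so the theorems do resolve the effect of the graph. The problem becomes strictly harder as $\vartheta$ increases, until $\vartheta$ reaches
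$$\vartheta_0=1+\max\left\{\frac{c_2-1}{1-c_1},\frac{1-c_1}{c_2-1}\right\}.$$
From then on $(\gamma_1,\gamma_2)=(c_1,c_2)$. Write $\psi(n)$ for the third line of (3) with these values. This rate also governs inclusion consistency.

**Corollary 1.** *Fix $a<1/4$, $R\ge1$ and an integer $r\ge\vartheta_0+1$. Let $p\to\infty$ with $\log p$ bounded by a power of $\log n$. Consider all models satisfying (A1), $\Gamma_{jj}=I$ for all $j$, the tail bound in (A3), $|T^*|\le r$ and $\min_{j\in T^*}\|b_j\|\ge\delta$.*

*(i) If $\delta\ge(\log n)^C\psi(n)$ for a large enough constant $C$, some selector with $|\hat T|=r$ has $P(T^*\subseteq\hat T)\to1$ uniformly.*

*(ii) For every $\varepsilon>0$ there is $c>0$ such that, if $\delta\le c\psi(n)$, every selector with $|\hat T|\le k_n=o(p)$ has worst-case inclusion probability at most $\varepsilon+o(1)$.*

For comparison, Xue et al. (2024) require the tail beyond $s_n$ to be negligible relative to the weakest relevant process, with $s_n=o(n^{1/2})$ (Lemmas 1 and 11 of their supplement). For tails of order $s^{-a}$, this needs signals much larger than $n^{-a/2}$.

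**Remark.** With the tuning (4), the proof of Theorem 1 uses (A2) only to locate the spectrum of $\Gamma_{SS}$. It therefore applies, with $(\gamma_1,\gamma_2)=(c_1,c_2)$, to any fixed bases in which (A1) holds. The test requires $a,R,c_1,c_2$ to be known, and we do not determine the optimal logarithmic factors.

## 4 Proofs of Theorems 1–2 and Corollary 1

Throughout, $c$ and $C$ are positive constants depending only on $(a,c_1,c_2)$. Put $\lambda=\min(1-c_1,c_2-1)/2$. Since $\vartheta\ge2$, we have $\gamma_2-\gamma_1\ge4\lambda$. Thus $\tau_G$ is bounded away from zero and infinity, uniformly in $G$.

**Proof of Theorem 1:** *Step 1: the tuning parameters.* We first show that
$$s_H^{1/2}\Pi_H\le N\phi^2,\qquad \phi\le C\psi_G(N),\qquad H\le C\log n . \tag{6}$$
If $G$ has no edge, these follow by substituting $s_H\le\psi_G(N)^{-1/a}$.

If $G$ has an edge, the first and third follow from the definition of $H$. For the second, write $\rho=e^{-\tilde\tau}$, so that $|\tilde\tau-\tau_G|\le C/\log n$.

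When $a\ge1/4$, every $t$ with $\rho^t\ge N^{-2a/(4a+1)}$ has $s_t\le N^{2/(4a+1)}\le N$ and $\Pi_t=1$. Such a $t$ satisfies the inequality defining $H$, which gives the claim.

When $a<1/4$, put
$$t_0=a\log N/\tilde\tau,\qquad y=\{a(1-4a)\log N/\tilde\tau\}^{1/2}-1,\qquad t=\lfloor t_0+y\rfloor .$$
Here $y\ge0$ if $C_2$ is large. Then
$$\log s_t\le\log N+\frac{\tilde\tau y}a,\qquad \log\Pi_t\le\frac{\tilde\tau}a\sum_{u<t}(u-t_0)_+\le\frac{\tilde\tau y^2}{2a},$$
and $\log(N\rho^{2t})\ge(1-2a)\log N-2\tilde\tau y$. The inequality defining $H$ therefore holds at $t$, because
$$y^2+(1+4a)y\le(y+1)^2=a(1-4a)\log N/\tilde\tau .$$
Hence $\phi\le\rho^t\le C\psi_G(N)$, which proves (6).

It follows that $s_H\le n^2$, $\phi\ge N^{-1/2}$ and $m\ge cC_0(q+1)N$.

*Step 2: standardization.* By the chi-square tail bound and a union bound, with probability at least $1-\alpha/2$,
$$\max_{j\le p,\,k\le s_H}|\hat\omega_{jk}/\omega_{jk}-1|\le C\{\log(pn/\alpha)/n\}^{1/2}\le C/\{(C_0N)^{1/2}\log n\}.$$
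We condition on the first half of the sample and assume this event.

Let $D$ be diagonal, with entries $(\omega_{jk}/\hat\omega_{jk})^{1/2}$ for $k\le s_H$ and $1$ otherwise. Put $\tilde\Gamma=D\Gamma D$, $\tilde\nu=D\nu/R$ and $\tilde b=D^{-1}b/R$, so that $\tilde\Gamma\tilde b=\tilde\nu$. For large $C_0$,
$$\|\tilde\Gamma-\Gamma\|\le\frac{c_1}{2N^{1/2}\log n},\qquad \Big(\sum_j\sum_{k>s}\tilde b_{jk}^2\Big)^{1/2}\le2(s+1)^{-a}. \tag{7}$$
If $G$ has an edge, Lemma 1 and (7) place the spectrum of $\tilde\Gamma_{SS}$ in $[\tilde\gamma_1,\tilde\gamma_2]$, so Lemma 2 applies. If it has none, there is at most one iteration, and the representation in Lemma 2 holds with $\Psi_{10}=I$.

*Step 3: the variance.* Let $\bar b_t=E\hat b_t$ and $V_t=1+E\|\hat b_t\|^2$. On the first $s_H$ scores define
$$\chi_t=\hat\nu_t-\tilde\nu-(\hat\Gamma_t-\tilde\Gamma)\hat b_t .$$
The batches are independent, so the $\chi_t$ are martingale differences. For fixed $v,w$,
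$$\operatorname{var}(v^\top\hat\Gamma_tw)=\{(v^\top\tilde\Gamma v)(w^\top\tilde\Gamma w)+(v^\top\tilde\Gamma w)^2\}/m .$$
Hence $\operatorname{cov}(\chi_t)\preceq CV_tI/m$. By Lemma 2,
$$\bar b_t=\eta\sum_{u<t}\Psi_{tu}P_u\tilde\nu,\qquad \hat b_t-\bar b_t=\eta\sum_{u<t}\Psi_{tu}P_u\chi_u .$$
Therefore $\|\bar b_t\|\le C$ and $\operatorname{cov}(\hat b_t)\preceq C\max_{u<t}V_u\,I/m$. As $\hat b_t$ is supported on $qs_{t-1}$ coordinates,
$$V_t\le C+C(qs_{t-1}/m)\max_{u<t}V_u\le C+\frac{s_{t-1}}{2N}\max_{u<t}V_u$$
for large $C_0$. Induction gives $V_t\le2C\Pi_t$.

Thus $\hat g$ has covariance at most $C\Pi_HI/m$. Its mean $g$ is the restriction of $\tilde\Gamma(\tilde b-\bar b_H)$ to the first $s_H$ scores. Lemma 3 and (6) show that, for large $C_0$ and with probability at least $1-\alpha/2$,
$$\big|U_j-\|g_j\|^2\big|\le\|g_j\|^2/2+\phi^2\qquad\text{for all }j. \tag{8}$$

*Step 4: the null hypothesis.* Here $\tilde b$ is supported on $S$. We claim that
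$$\|\bar b_H-\tilde b\|\le C(\log n)^2\phi. \tag{9}$$
For $q=0$ both vectors vanish. If $q\ge1$ and $G$ has no edge, then $\Gamma_{SS}=I$ and $\bar b_1=P_0\tilde\Gamma\tilde b$, so (9) follows from (7) and $\phi\ge N^{-1/2}$.

Otherwise put $P_{-1}=P_{-2}=0$, $z_t=(I-P_{t-1})\tilde b$ and $x_t=\bar b_t-\tilde b+z_t$. By (7), $\|z_t\|\le C\rho^t$. Taking expectations in (5) shows that $x_t$ satisfies the recursion of Lemma 2 with
$$f_t=z_{t+1}-(1+\rho^2)z_t+\rho^2z_{t-1}+\eta P_t\tilde\Gamma z_t .$$
The first three coefficients sum to zero, so $f_t$ lies in the range of $P_t$. Since $\|f_t\|\le C\rho^t$, Lemma 2 gives $\|x_H\|\le CH^2\rho^H$, which proves (9). Property (i) follows from (8) and (9) when $C_1$ is large.

*Step 5: the alternative.* Put $e=\tilde b-\bar b_H$, and let $Q$ project on the first $s_H$ scores of the processes in $S\cup T^*$. Since $\bar b_H$ is supported on $S$, (1) gives $\|e\|\ge c\delta/R$. By (7), $\|(I-Q)e\|\le2\phi$. Hence
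$$(q+r)^{1/2}\max_j\|g_j\|\ge\|Q\tilde\Gamma e\|\ge c\|Qe\|-C\|(I-Q)e\|\ge c\delta/R-C\phi .$$
Together with (6) and (8), this gives property (ii) when $C_2$ is large. $\square$

**Proof of Theorem 2:** We construct priors on $H_0$ and $H_1(\delta)$ whose mixture distributions $\mathbb P_0$ and $\mathbb P_1$ are within $\varepsilon$ in total variation. We take $\omega_{jk}=k^{-2}$ and describe the standardized scores.

Fix $j_0\notin S$ and a small $c_0>0$. Class 1 has mean zero. If $q\ge1$, the first score of each process in $S$ is independent of all other scores and has mean $R/(2\sqrt q)$ in class 2. This ensures $\Delta\ge R/2$. Scores not otherwise specified are independent $N(0,1)$.

*Step 1: the first line of (3).* This is the classical construction (Ingster and Suslina, 2003). Take $\Gamma=I$, $d=\lceil n^{2/(4a+1)}\rceil$ and $\epsilon=c_0d^{-a}$. Under the alternative, the first $d$ scores of process $j_0$ have class 2 means $\pm\epsilon/\sqrt d$, with independent uniform signs. Under the null these means vanish. Conditions (A1)–(A3) hold, the separation is $\epsilon$, and
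$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\cosh(n\epsilon^2/d)^d\le\exp(c_0^4/2).$$
A small $c_0$ gives the claim. From now on $a<1/4$ and $q\ge1$, and we write $M=2nq$.

*Step 2: a chain compatible with $G$.* If $G$ has no edge, set
$$h=1,\qquad K=(1),\qquad A=0,\qquad \ell_0=\ell_1=M^{4/(4a+3)},$$
and let $v\in\mathbb R^q$ be any unit vector.

If $G$ has an edge, write $\tau=\tau_G$ and set
$$h=\big\lceil\{a(1-4a)\log M/\tau\}^{1/2}\big\rceil,\qquad \ell_i=Me^{\tau(h-i)/a}\quad(0\le i\le h).$$
Let $A$ attain (2), scaled so that $\lambda_{\max}(A)=1$ and $\lambda_{\min}(A)=-1/(\vartheta-1)$. Let $v$ be a unit top eigenvector. Let $K$ be the $h\times h$ tridiagonal matrix with diagonal entries $(\gamma_1+\gamma_2)/2$ and off-diagonal entries $-\gamma_0$, where $\gamma_0=(\gamma_2-\gamma_1)/4\ge\lambda$. The quadratic forms of $K-\gamma_1I$ and $\gamma_2I-K$ are
$$\gamma_0\Big\{x_1^2+\sum_{i<h}(x_i\mp x_{i+1})^2+x_h^2\Big\}\ge\lambda x_1^2 . \tag{10}$$
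By their definitions, $\gamma_2-1\le(\vartheta-1)(1-\gamma_1)$ and $1-\gamma_1\le(\vartheta-1)(\gamma_2-1)$. Hence $I+\theta(K-I)$ has spectrum in $[\gamma_1,\gamma_2]$ for every eigenvalue $\theta$ of $A$.

In both cases define, with indices $0,\ldots,h$,
$$J=\begin{pmatrix}1&-\lambda e_1^\top\\-\lambda e_1&K\end{pmatrix}.$$
Both $K-c_1I$ and $c_2I-K$ dominate $\lambda e_1e_1^\top$, by (10) or directly. The forms of $J-c_1I$ and $c_2I-J$ are therefore at least $\lambda(x_0\mp x_1)^2$, so $c_1I\preceq J\preceq c_2I$.

*Step 3: the priors.* Let $C_*$ be the constant of Lemma 6, let $d_i$ be the smallest odd integer at least $C_*\ell_i$, and put $\epsilon=c_0\ell_h^{-a}$.

In each process of $S$, follow the first score by consecutive blocks labelled $h,h-1,\ldots,1$, where block $i$ has $2d_i$ scores. Block $0$ consists of the first $2d_0$ scores of process $j_0$. Every index in block $i$ is at most $C\ell_i$.

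The prior draws independent uniform unit vectors $u_i\in\mathbb R^{2d_i}$, $0\le i\le h$. Given these, block $i$ of process $j\in S$, and block $0$, are respectively
$$(I-u_iu_i^\top)W_{ji}+\zeta_{ji}u_i,\qquad (I-u_0u_0^\top)W_0+\zeta_0u_0 .$$
The $W$'s and $\zeta$'s are drawn afresh for each subject. The $W$'s are independent standard Gaussian vectors. The $\zeta$'s are jointly Gaussian and independent of the $W$'s, with
$$\operatorname{cov}\{(\zeta_{ji})\}=I+A\otimes(K-I),\qquad \operatorname{var}(\zeta_0)=1 .$$
Their means vanish, except that $E\zeta_{jh}=\epsilon v_j$ in class 2. Under the alternative, $\operatorname{cov}(\zeta_0,\zeta_{ji})=-\lambda v_j1\{i=1\}$. Under the null, $\zeta_0$ is independent of the others.

Condition (A2) holds because $A$ vanishes on the diagonal and on nonadjacent pairs. Now rotate the index $j\in S$ to an orthonormal eigenbasis of $A$ beginning with $v$. The $\zeta$'s split into $q$ independent chains. The first has covariance $J$ under the alternative and $1\oplus K$ under the null. The others have covariances $I+\theta(K-I)$. In all directions orthogonal to the $u_i$, $\Gamma$ is the identity. So Step 2 gives (A1).

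*Step 4: smoothness and separation.* Apart from the first scores in $S$, the vector $b$ has component $x_iv_ju_i$ in block $i$ of process $j$, and $x_0u_0$ in block $0$.

Under the null, $x_0=0$ and $x_{1:h}=\epsilon K^{-1}e_h$, so $T^*\subseteq S$. Under the alternative, $x=\epsilon J^{-1}e_h$, that is,
$$x_0=\frac{\epsilon\lambda(K^{-1})_{1h}}{1-\lambda^2(K^{-1})_{11}},\qquad x_{1:h}=K^{-1}(\epsilon e_h+\lambda x_0e_1).$$
The denominator is $1/(J^{-1})_{00}$ and lies in $[c_1,1]$.

If $G$ has an edge, the diagonal entries of $K$ equal $2\gamma_0\cosh\tau$. Direct multiplication then verifies
$$(K^{-1})_{ih}=\frac{\sinh(i\tau)}{\gamma_0\sinh\{(h+1)\tau\}}\asymp e^{-\tau(h-i)} .$$
Thus, with or without edges, $|x_i|\le Cc_0\ell_i^{-a}$ for $0\le i\le h$, and under the alternative
$$x_0\ge cc_0\ell_0^{-a}\ge cc_0\psi_G\{(q+1)n\}. \tag{11}$$
The blocks contribute at most
$$\sum_{i:\,C\ell_i\ge s+1}x_i^2\le Cc_0^2(s+1)^{-2a}$$
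to the tail beyond $s$, since the sum is geometric or has at most two terms. Hence (A3) holds for small $c_0$. By (1) and (11), the alternative has the required separation.

*Step 5: the distance between the mixtures.* The data in $S$ have the same law under $\mathbb P_0$ and $\mathbb P_1$, and so do the data in process $j_0$. Under $\mathbb P_0$ the two are independent. Therefore $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$ is the mutual information, under $\mathbb P_1$, between block $0$ and blocks $1,\ldots,h$. After the rotation in Step 3, Lemma 6 gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac M{\ell_0}+n\epsilon^4\frac M{\ell_0}\prod_{i=1}^h\Big(\frac M{\ell_i}\Big)^2 .$$
If $G$ has no edge, the second term is at most $c_0^4M^4\ell_0^{-4a-3}=c_0^4$. If $G$ has an edge, then $h+2\sum_{i=1}^h(h-i)=h^2$, and the second term is at most
$$c_0^4M^{1-4a}e^{-\tau h^2/a}\le c_0^4 .$$
The first term tends to zero as $n\to\infty$, uniformly in $G$. Pinsker's inequality finishes the proof. $\square$

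**Proof of Corollary 1:** For (i), apply the test to every set $S$ of size $r$, with $G$ complete and $\alpha=1/(np^r)$. Here $\vartheta=r\ge\vartheta_0$, and $\psi_G(N)/\psi(n)$ is bounded by a power of $\log n$. By (1) and Theorem 1, with probability at least $1-1/n$ the accepted sets are exactly those containing $T^*$. Take $\hat T$ to be any accepted set, or an arbitrary set of size $r$ if none is accepted.

For (ii), use the priors of Theorem 2 with $|S|=r-1$ and $G$ complete, so that $\vartheta\ge\vartheta_0$. The mixture $\mathbb P_0$ does not depend on $j_0$. We may therefore choose $j_0\notin S$ with
$$\mathbb P_0(j_0\in\hat T)\le k_n/(p-r+1).$$
Under the alternative, $T^*=S\cup\{j_0\}$. For large $n$ each of these processes has signal at least $\delta$, by (11) and the choice of the first scores. Finally, $\mathbb P_1(T^*\subseteq\hat T)\le\mathbb P_0(j_0\in\hat T)+\varepsilon$. $\square$

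## 5 Auxiliary lemmas and their proofs

**Lemma 1.** *Under (A1) and (A2), if $G$ has an edge then $\gamma_1I\preceq\Gamma_{SS}\preceq\gamma_2I$.*

**Proof of Lemma 1:** Write a unit vector as $x=(t_jy_j)_{j\in S}$, with unit vectors $y_j$ and $\|t\|=1$. Put $A_{jj'}=\langle y_j,(\Gamma-I)_{jj'}y_{j'}\rangle$. This compression of $\Gamma-I$ is zero or admissible, and has spectrum in $[c_1-1,c_2-1]$. Applying (2) to $A$ and $-A$ gives
$$\lambda_{\max}(A)\le(\vartheta-1)(1-c_1),\qquad -\lambda_{\min}(A)\le(\vartheta-1)(c_2-1).$$
Since $\langle x,\Gamma_{SS}x\rangle=1+t^\top At$, the result follows. $\square$

**Lemma 2.** *Suppose that:*

*(a) $\Gamma_0$ is self-adjoint with spectrum in $[\tilde\gamma_1,\tilde\gamma_2]$, and $\rho,\eta$ are given by (4);*

*(b) $P_0\preceq P_1\preceq\cdots$ are orthogonal projections, and $f_t$ lies in the range of $P_t$.*

*Let $x_{-1}=x_0=0$ and $x_{t+1}=(1+\rho^2)x_t-\rho^2x_{t-1}-\eta P_t\Gamma_0x_t+f_t$. Then $x_t=\sum_{u<t}\Psi_{tu}f_u$, where the linear maps $\Psi_{tu}$ do not depend on $f$ and satisfy $\|\Psi_{tu}\|\le(t-u)\rho^{t-u-1}$.*

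**Proof of Lemma 2:** By linearity, assume that only $f_u$ is nonzero. Since $\eta\tilde\gamma_1=(1-\rho)^2$ and $\eta\tilde\gamma_2=(1+\rho)^2$, the operator $B=\{(1+\rho^2)I-\eta\Gamma_0\}/(2\rho)$ has norm at most one.

Put $w_t=\rho^{u+1-t}x_t$. Then $w_u=0$, $w_{u+1}=f_u$, and $w_{t+1}$ lies in the range of $P_t$. For $t>u$ we have $w_{t+1}=2P_tBw_t-w_{t-1}$. Define
$$\mathcal E_t=\|w_{t+1}\|^2+\|w_t\|^2-2\langle w_{t+1},Bw_t\rangle .$$
For $t>u$,
$$\mathcal E_t-\mathcal E_{t-1}=\langle w_{t+1}-w_{t-1},\,2(P_t-I)Bw_t\rangle=0 .$$
Hence $(\|w_{t+1}\|-\|w_t\|)^2\le\mathcal E_t=\|f_u\|^2$, and so $\|w_t\|\le(t-u)\|f_u\|$. $\square$

**Lemma 3.** *Let $\hat g,\hat g'\in\mathbb R^s$ be independent, each with mean $g$ and covariance at most $vI$. Let $U$ be the median of $L$ independent copies of $\langle\hat g,\hat g'\rangle$. With probability at least $1-e^{-L/8}$,*
$$\big|U-\|g\|^2\big|\le\|g\|^2/2+6v\sqrt s .$$

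**Proof of Lemma 3:** One copy has mean $\|g\|^2$ and variance at most $2v\|g\|^2+sv^2$. Twice its standard deviation is at most $\|g\|^2/2+4v+2v\sqrt s$. By Chebyshev's inequality, each copy satisfies the bound with probability at least $3/4$. Hoeffding's inequality gives the result. $\square$

**Lemma 4.** *Let $0<\sigma<1$, and let $l\ge0$ and $f\ge M$ be integers. There is a random positive semidefinite matrix $\Xi$ such that, for $W\sim\mathrm{Wishart}_M(2l,\sigma I)$ independent of $\Xi$,*
$$W+\Xi\sim\mathrm{Wishart}_M(2l+f,I).$$

**Proof of Lemma 4:** For $T\succeq0$ put $U=(I+2T)^{-1}$. The ratio of the two Wishart Laplace transforms is
$$\frac{\det(I+2T)^{-l-f/2}}{\det(I+2\sigma T)^{-l}}=\det(U)^{f/2}\det\{\sigma I+(1-\sigma)U\}^l. \tag{12}$$
We show that (12) is the Laplace transform of a probability measure.

Let $C_\kappa$ be the zonal polynomial of a partition $\kappa=(k_1\ge\cdots\ge k_M\ge0)$, and write $(x)_\kappa=\prod_i\prod_{j=0}^{k_i-1}\{x-(i-1)/2+j\}$. We use three facts from Muirhead (1982, Sections 7.2–7.3). First, $C_\kappa$ is nonnegative on positive definite matrices. Second, for small $x$,
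$$\det(I+xU)^l=\sum_\kappa(-1)^{|\kappa|}(-l)_\kappa\,x^{|\kappa|}C_\kappa(U)/|\kappa|!. \tag{13}$$
Third, for $V\sim\mathrm{Wishart}_M(f,I)$,
$$E\{e^{-\operatorname{tr}(TV)}C_\kappa(V)\}=2^{|\kappa|}(f/2)_\kappa\det(U)^{f/2}C_\kappa(U). \tag{14}$$

The coefficient
$$(-1)^{|\kappa|}(-l)_\kappa=\prod_i\prod_{j=0}^{k_i-1}\{l+(i-1)/2-j\}$$
is zero if $k_1>l$ and positive otherwise. So (13) is a finite sum with nonnegative coefficients, valid for all $x$. Also $(f/2)_\kappa>0$, because $f\ge M$.

Taking $x=(1-\sigma)/\sigma$ shows that (12) is a nonnegative combination of the transforms (14). It is therefore the transform of a nonnegative measure on positive semidefinite matrices. Setting $T=0$ shows that the mass is one. $\square$

The first part of the next lemma is a form of the information percolation bound of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). We include a proof for completeness.

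**Lemma 5.** *On a finite simple graph, let the vertices carry independent uniform signs $\sigma_x$. For each edge $e=\{x,y\}$, observe $Y_e=w_e^{1/2}\sigma_x\sigma_y+N(0,1)$, with independent noises. Let $\mathcal W(x,y)$ be the sum of $\prod_ew_e$ over all self-avoiding paths from $x$ to $y$. Then:*

*1) $E\{E(\sigma_x\sigma_y\mid Y)^2\}\le\mathcal W(x,y)$ for $x\ne y$.*

*2) Let $\mathbb P$ be the law of $Y$, and let $\mathbb Q$ be its law when the observations on an edge set $F$ are replaced by independent $N(0,1)$ variables. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_{e=\{x,y\}\in F}w_e\mathcal W(x,y)$.*

**Proof of Lemma 5:** Fix an edge $e$, let $\sigma_e$ be the product of its two signs, and condition on all other observations. Write $\pi=P(\sigma_e=1)$ and $E(\sigma_x\sigma_y\mid\sigma_e)=A+B\sigma_e$. Observing $Y_e$ increases the expected squared posterior mean of $\sigma_x\sigma_y$ by $B^2\operatorname{var}\{E(\sigma_e\mid Y_e)\}$.

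Let $f_\pm$ be the $N(\pm w_e^{1/2},1)$ densities. For $0<\pi<1$, the Cauchy–Schwarz inequality gives
$$\frac{\operatorname{var}\{E(\sigma_e\mid Y_e)\}}{\operatorname{var}(\sigma_e)}=\int\frac{\pi(1-\pi)(f_+-f_-)^2}{\pi f_++(1-\pi)f_-}\le\int(f_+^{1/2}-f_-^{1/2})^2=2(1-e^{-w_e/2})\le w_e .$$
The ratio is also at most one. So the left side of 1) does not decrease if $Y_e$ is replaced by an observation that reveals $\sigma_e$ with probability $\min(1,w_e)$ and otherwise reveals nothing. This is trivially true when $\pi\in\{0,1\}$ as well.

Make this replacement at every edge in turn. The squared posterior mean becomes the indicator that revealed edges connect $x$ and $y$. A union bound over paths proves 1).

For 2), list the edges of $F$ last and use the chain rule. Let $m_e$ be the posterior mean of $\sigma_e$ given the earlier observations. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ bounds the conditional contribution of $e$ by
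$$\log(\cosh w_e+m_e^2\sinh w_e)\le w_e^2+w_em_e^2 .$$
By 1), $Em_e^2$ is at most the sum over paths that avoid $e$. The one-edge path accounts for $w_e^2$. $\square$

**Lemma 6.** *Let $h,q\ge1$, $M=2nq$, $B=6c_2/c_1$ and $C_*=216B^2$. Suppose that:*

*(a) For each of $2n$ subjects $t$ and each $l\le q$, $(\zeta_{ilt})_i$ is a Gaussian vector, indexed by $0\le i\le h$ if $l=1$ and by $1\le i\le h$ otherwise. These vectors are independent, with tridiagonal covariances whose spectra lie in $[c_1,c_2]$. All means vanish, except that $E\zeta_{h1t}=\epsilon$ for $n$ specified subjects.*

*(b) With $\zeta_i$ the column vector $(\zeta_{ilt})_{l,t}$, we observe $Z_i=W_i(I-u_iu_i^\top)+\zeta_iu_i^\top$. Here $W_i$ is a standard Gaussian matrix with $2d_i$ columns and $u_i$ is a uniform unit vector. These are independent of each other, across $i$, and of $\zeta$.*

*(c) Each $d_i$ is odd, and $z_i=C_*M/d_i\le1$.*

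*Then the mutual information satisfies*
$$I(Z_0;Z_1,\ldots,Z_h)\le z_0\Big(1+n\epsilon^4\prod_{i=1}^hz_i^2\Big).$$

**Proof of Lemma 6:** *Step 1: lowering the noise level.* Put $\sigma=c_1/2$. Define matrices with $d_i$ columns by
$$\tilde Z_i=\sigma^{1/2}\tilde W_i(I-v_iv_i^\top)+\zeta_iv_i^\top,$$
with independent standard Gaussian $\tilde W_i$ and uniform unit vectors $v_i$.

The Gram matrices $Z_iZ_i^\top$ and $\tilde Z_i\tilde Z_i^\top$ equal $\zeta_i\zeta_i^\top$ plus an independent Wishart matrix, with parameters $(2d_i-1,I)$ and $(d_i-1,\sigma I)$ respectively. Given $\zeta$, the $Z_i$ are independent and invariant under right multiplication by orthogonal matrices. By Lemma 4 with $f=d_i$, they therefore have the same joint law as
$$(\tilde Z_i\tilde Z_i^\top+\Xi_i)^{1/2}O_i,\qquad 0\le i\le h .$$
Here $O_i$ is uniform among matrices with orthonormal rows and $2d_i$ columns, and all $\Xi_i$ and $O_i$ are independent. (Regeneration from a Gram matrix is also used by Brennan and Bresler (2020), who produce negative spikes by inverting it.) Each block is randomized separately, so it suffices to bound $I(\tilde Z_0;\tilde Z_1,\ldots,\tilde Z_h)$.

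*Step 2: a model on a graph.* Each covariance in (a), minus $\sigma I$, is positive definite and tridiagonal. It has a lower bidiagonal Cholesky factor whose squared entries are at most $c_2$. Hence $\zeta_{ilt}$ is the sum of its mean, an independent $N(0,\sigma)$ variable, and a linear combination of $y_{ilt}$ and $y_{i-1,l,t}$. The $y$'s are independent $N(0,1)$, and the second is absent at the start of a chain.

The $N(0,\sigma)$ terms restore the noise along $v_i$. So the entry of $\tilde Z_i$ in row $(l,t)$ and column $k$ is independent $N(0,\sigma)$ noise plus at most three terms:
$$\text{a known multiple of }y_{ilt}v_{ik},\qquad \text{a known multiple of }y_{i-1,l,t}v_{ik},\qquad (E\zeta_{ilt})v_{ik}.$$
Split the noise into three independent $N(0,\sigma/3)$ parts and observe each term with its own part. For each $k$, the $n$ observations of $\epsilon v_{hk}$ are equivalent to their average together with independent noise.

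Conditionally on all $|y_{ilt}|$ and $|v_{ik}|$, this is the model of Lemma 5. Its vertices are:

- *columns* $(i,k)$, said to belong to block $i$, carrying $\operatorname{sgn}v_{ik}$;
- *factors* $(i,l,t)$, carrying $\operatorname{sgn}y_{ilt}$ and adjacent to the columns of blocks $i$ and $i+1$;
- one *source*, adjacent to the columns of block $h$.

The source may be given a uniform sign, since flipping all signs leaves the observations unchanged. An edge between a factor with value $y$ and a column with value $v$ has weight at most $By^2v^2$. An edge from the source has weight at most $Bn\epsilon^2v^2$.

Let $F$ consist of the edges at the columns of block $0$. Under the corresponding law $\mathbb Q$, $\tilde Z_0$ is pure noise and independent of the other blocks. Mutual information is at most the divergence from any product law. By data processing and Lemma 5,
$$I(\tilde Z_0;\tilde Z_1,\ldots,\tilde Z_h)\le E\sum_{e=\{x,y\}\in F}w_e\mathcal W(x,y), \tag{15}$$
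where the expectation is over the magnitudes.

*Step 3: counting cycles.* Each term of (15) is a closed walk $x_1,f_1,\ldots,x_m,f_m,x_1$ with $m\ge1$. The $x_k$ are distinct columns, and $x_1$ is in block $0$. The $f_k$ are distinct factors, except that one may be the source.

Let $i_k$ be the block of $x_k$. Consecutive blocks differ by at most one, so there are at most $3^{m-1}$ block sequences. For a given sequence, $x_k$ has at most $d_{i_k}$ choices, and a factor $f_k$ has at most $2M$.

Each column and factor on the walk contributes the fourth power of its value. We have $Ey^4=3$. For a uniform unit vector $v\in\mathbb R^d$ and any $j$ distinct coordinates,
$$E\prod_k v_k^4=\frac{3^j}{E(\chi^2_d)^{2j}}\le(3/d^2)^j .$$
Thus the walks that avoid the source and have a given block sequence contribute at most
$$\prod_{k=1}^m\frac{18B^2M}{d_{i_k}}=12^{-m}\prod_{k=1}^mz_{i_k}\le12^{-m}z_0 .$$
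Their total is at most $z_0\sum_m3^{m-1}12^{-m}\le z_0$.

For the remaining walks the source has at most $m$ positions. It replaces one term $6MB^2$ of the product by $B^2n^2\epsilon^4$, which multiplies the bound by at most $n\epsilon^4$. Deleting the source leaves a path from block $h$ through block $0$ and back to block $h$. Each of the blocks $1,\ldots,h$ is therefore visited at least twice. Since all $z_i\le1$, these walks contribute at most
$$n\epsilon^4z_0\prod_{i=1}^hz_i^2\ \sum_{m\ge1}m\,3^{m-1}12^{-m}\le n\epsilon^4z_0\prod_{i=1}^hz_i^2 .$$
Adding the two contributions proves the lemma. $\square$
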